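\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bdf}{\boldsymbol{f}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cl}{\operatorname{cl}}

\title{An Exact No Free Lunch Threshold for\\ Compositional Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

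\begin{document}
\maketitle

\begin{abstract}
Compositional generalization (CG) asks a learner to handle combinations of concepts that it has not seen together. Fu, Zhang, Lu and Zheng gave a No Free Lunch (NFL) theorem for CG: under assumptions on the methods, any two of them recover the composition rule equally often when one sums over all rules. We prove a stronger NFL theorem inside the class where concepts act independently, by commuting transformations, and we determine exactly how far it extends. Let the two concepts take values in $A$ and $B$, and let the transformations come from a finite group whose center has index $2^w$. 1) For even $w<2\min(|A|,|B|)$, there is a family of such tasks and a set of $|A|+|B|-1+w^2/4$ combinations on which, for every split and every algorithm, the unseen errors are independent fair coins. No group and no prior achieves this on even one more combination. 2) Past this threshold a general algorithm succeeds without any identifiability assumption. If the single-concept combinations and $s$ random ones are observed on a large square grid, the minimax error is $(\frac12+o(1))\min\{1,w^2/(4s)\}$. 3) The quadratic dependence on $w$ persists for any number of concepts, and it fails once the transformations need not commute.
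\end{abstract}

\section{Introduction}

A learner that has seen red circles, red squares and blue circles is expected to deal with blue squares. This ability is called compositional generalization (CG). The test data lie outside the training support, so the theory of IID learning does not say when to expect it.

Fu, Zhang, Lu and Zheng~\cite{fu2024} proposed a task-agnostic framework for the question. Each combination of concept values has its own distribution, and a composition rule carries these distributions to one another by bijections. Their No Free Lunch (NFL) theorem \cite[Theorem~4.5]{fu2024} states that the probability of recovering the rule, summed over all rules, is the same for any two methods. The methods must satisfy three assumptions and have function spaces of equal size. The same paper singles out the \emph{independent rule mechanism} (IRM), in which different concepts act by commuting maps, and states that IRM tasks are solvable if the support covers every concept value and the rule is identifiable.

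A sum over all rules includes rules with no shared structure, which nobody expects to learn. An identifiability assumption, in turn, removes much of the difficulty. We therefore ask: \textit{does NFL survive when the concepts are known to act independently, and if so, up to how many combinations?} The answer is governed by the \emph{width} $w=\log_2[\Gamma:Z(\Gamma)]$ of the group $\Gamma$ of admissible transformations, where $Z(\Gamma)$ is its center.

\textbf{1) An exact NFL theorem.} Inside IRM, the whole law of the unseen errors can be the same for all algorithms, with no assumption on them. This can happen on a set of combinations whose graph has $w^2/4$ independent cycles, and never on a set with more (Theorem~\ref{thm:nfl}). In particular, NFL for every split of an $n\times n$ grid is possible at width $2(n-1)$ and at no smaller width.

\textbf{2) An optimal generalization bound.} For each group, one algorithm handles all its IRM tasks. Its error on unseen combinations is optimal in the worst case, including the leading constant (Theorems~\ref{thm:bound} and~\ref{thm:tight}).

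\textbf{3) The cost of generative effects.} The bound $O(w^2)$ holds for any number of independent concepts. If the order in which two concepts act may matter, the threshold becomes $\Theta(|A|w)$ (Section~\ref{sec:gen}).

\section{Motivation and Related Works}

We sort earlier results by their assumptions, using the distinction of \cite{fu2024} between assumptions on the method and assumptions on the task.

\textbf{Negative results} become stronger as method assumptions are removed and task assumptions are added. 1) The NFL theorem for supervised learning \cite{wolpert} averages over all targets, and its relevance to structured problems has been questioned for that reason \cite{lattimore,sterkenburg}. 2) The CG version \cite{fu2024} sums over all rules and also restricts the method. Fu and Zheng~\cite{fu2025} continue this line with a measure that is invariant across methods. 3) Yang et al.~\cite{yang} show that an adversarial train/test partition of an infinite domain defeats even very small hypothesis classes. In our results the family of tasks is fixed before the split.

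\textbf{Positive results} usually obtain extrapolation from a particular structure. Examples are additive predictors \cite{dong}, known composition functions \cite{wiedemer}, additive energies \cite{mahajan}, and additive latent shifts identified from Gaussian latents \cite{kugelgen}. The IRM result \cite[Theorem~6.7]{fu2024} assumes identifiability directly. We allow any finite group of bijections and any base distribution, so the rule is in general not identifiable. To our knowledge, the extent of NFL in this class had not been determined. Appendix~\ref{app:related} credits the techniques we use.

\section{Problem Definition}

\subsection{Preliminary}

\textbf{Notations}\quad Logarithms and the entropy $\Ent$ are in base $2$, and $[d]=\{1,\dots,d\}$. The concepts take values in $A=\{0,\dots,|A|-1\}$ and $B=\{0,\dots,|B|-1\}$, and $E=A\times B$ is the set of combinations. We write $\gamma\mu$ for the pushforward of a distribution $\mu$ by a map $\gamma$.

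\textbf{Tasks and errors}\quad The data space is $\cZ=\cX\times\{0,1\}$. A \emph{task} is a family $\bP=(\bP_e)_{e\in E}$ of distributions on $\cZ$, and $\bP_S=(\bP_e)_{e\in S}$. A \emph{predictor} $f$ is told the combination of its input, so it consists of measurable classifiers $f_e:\cX\to\{0,1\}$. Its error at $e$ is $\err(\bP_e,f)=\bP_e(f_e(x)\ne y)$, and $\err(\bP_U,f)$ is the average over $e\in U$. Put $\epsilon=\max_e\min_f\err(\bP_e,f)$. A task is \emph{noiseless} if $\epsilon=0$. A \emph{prior} is a finitely supported distribution on tasks.

\textbf{Learning algorithm}\quad An algorithm $\cA$ is any randomized map from a support set $S$ and the distributions $\bP_S$ to a predictor $\bdf_S$. In lower bounds it may know the prior. It can draw samples from $\bP_S$ itself, so the lower bounds cover every sample size.

\textbf{Graph of a split}\quad We regard $D\subseteq E$ as the edge set of a bipartite graph on $A\sqcup B$. Let $c(D)$ be its number of components, counting isolated vertices. Its \emph{cycle rank}
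\[
r(D)=|D|-|A|-|B|+c(D)
\]
is the number of edges outside a spanning forest. The set $\cl(D)$ consists of all $(a,b)$ with $a$ and $b$ in the same component. The \emph{single-concept combinations} form the spanning tree $S_+=\{(a,b):a=0\text{ or }b=0\}$.

\subsection{Compositional Generalization}

\begin{definition}[IRM task and width]
Let $\Gamma$ be a finite group of measurable bijections of $\cZ$. An \emph{IRM task over $\Gamma$} is a task of the form
\[
\bP_{a,b}=g_ah_b\mu,\qquad g_a,h_b\in\Gamma,\qquad g_ah_b=h_bg_a\quad\text{for all }(a,b)\in E,
\]
where $\mu$ is any distribution on $\cZ$. The \emph{width} of $\Gamma$ is $w=\log[\Gamma:Z(\Gamma)]$.
\end{definition}

\begin{remark}
This is \cite[Definition~6.1]{fu2024} for rules whose maps lie in $\Gamma$. In one direction, take $T_{a\to a'}=g_{a'}g_a^{-1}$ and $T_{b\to b'}=h_{b'}h_b^{-1}$. In the other, take $g_a=T_{0\to a}$, $h_b=T_{0\to b}$ and $\mu=\bP_{0,0}$. Two maps of the same concept need not commute. The framework of \cite{fu2024} also requires the $\bP_e$ to have disjoint supports. All our hard families satisfy this, and our upper bounds do not need it.
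\end{remark}

\begin{example}[A hidden carry]\label{ex:carry}
On $\bF_2^2$, let $g_0=h_0$ be the identity, and let $g_1=h_1$ be $(x,y)\mapsto(x+1,y+Mx)$ for an unknown bit $M$. Either concept alone sends $(0,0)$ to $(1,0)$. Together they send it to $(0,M)$. The concepts commute, yet three combinations say nothing about the label of the fourth.
\end{example}

\section{No free lunch theorem}

We first say what it should mean for all algorithms to tie.

\begin{definition}\label{def:nfl}
A prior on noiseless tasks \emph{satisfies NFL on} $D\subseteq E$ if, for every partition $D=S\sqcup U$ and every algorithm, the errors $(\err(\bP_e,\bdf_S))_{e\in U}$ are independent and uniform on $\{0,1\}$. The probability is over the prior and the algorithm.
\end{definition}

\begin{theorem}[Exact NFL threshold]\label{thm:nfl}
\leavevmode
\begin{itemize}
\item[(i)] Let $0\le d<\min(|A|,|B|)$. There are a group $\Gamma_d$ of width $2d$, a finite family $\cT_d$ of noiseless IRM tasks over $\Gamma_d$, and a set $D\subseteq E$ with
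\[
r(D)=d^2,\qquad |D|=|A|+|B|-1+d^2,
\]
such that the uniform prior on $\cT_d$ satisfies NFL on $D$.
\item[(ii)] Take any group of width $w$, any prior on noiseless IRM tasks over it, and any $D\subseteq E$ with $r(D)\ge1$. For some $e\in D$, an algorithm trained on $D\setminus\{e\}$ has expected error at most $w^2/(8r(D))$ at $e$. Hence NFL on $D$ forces $r(D)\le w^2/4$.
\end{itemize}
\end{theorem}

Thus the largest set on which NFL can hold at width $2d$ has exactly $|A|+|B|-1+d^2$ elements. The case $D=E$ gives the following strengthening of the conclusion of \cite[Theorem~4.5]{fu2024}.

\begin{corollary}\label{cor:full}
Let $|A|=|B|=n$. For every partition $E=S\sqcup U$, every function $\Psi:\{0,1\}^U\to\mathbb R$ and every algorithm $\cA$,
\begin{equation}\label{eq:nfl}
\frac1{|\cT_{n-1}|}\sum_{\bP\in\cT_{n-1}}\bE_{f\sim\cA(\bP_S)}\,\Psi\big((\err(\bP_e,f))_{e\in U}\big)=2^{-|U|}\sum_{\xi\in\{0,1\}^U}\Psi(\xi).
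\end{equation}
The least width at which a prior on IRM tasks can satisfy NFL on $E$ is exactly $2(n-1)$.
\end{corollary}

The converse (ii) comes from an exact answer to the recovery problem.

\begin{theorem}[Optimal recovery]\label{thm:recover}
For every group $\Gamma$ of width $w$ and every $S\subseteq E$, there is a randomized procedure which, for every IRM task over $\Gamma$, computes $\bP_{\cl(S)}$ from $\bP_S$ with probability at least $2^{-w^2/4}$. In particular, at most $2^{w^2/4}$ values of $\bP_{\cl(S)}$ are compatible with a given $\bP_S$.

For every spanning tree $S$, no procedure has average success probability above $2^{-d^2}$ on $\cT_d$.
\end{theorem}

The set $D$ in Theorem~\ref{thm:nfl}(i) is special. When the grid is much larger than the width, another family defeats \emph{every} support somewhat smaller than $d^2$, at almost every combination.

\begin{theorem}[Arbitrary supports]\label{thm:adaptive}
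Let $1\le j\le d$, and let $Q=A'\times B'\subseteq E$ with $|A'|=|B'|=m$. There is a prior on noiseless IRM tasks over $\Gamma_d$ with the following property. Let an algorithm choose its support, adaptively if it wishes. Whenever it has seen at most $(d-j)^2$ combinations in $Q$, there are at least
\[
\Big(1-\frac{2d}{m}-\frac2j\Big)m^2
\]
unseen combinations in $Q$ at each of which its error is uniform on $\{0,1\}$, conditionally on its observations and its randomness.
\end{theorem}

\textbf{Proof Sketch:} Complete proofs are in Appendix~\ref{app:nfl}.

\textbf{Step 1:} We replace the bit $M$ of Example~\ref{ex:carry} by a $d\times d$ matrix. One concept shears the label through $M^\top$ and the other through $M$. They commute for every $M$, and the $d^2$ entries of $M$ appear only when both act.

\textbf{Step 2:} For recovery, we explain each observed change of the second concept by an element of a growing subgroup, and we guess at random only when that subgroup has no suitable element. Suppose the true maps of this concept generate a group of order $2^t$ modulo the center. Then at most $t$ guesses are needed, and each lands in that group with probability at least $2^{-(w-t)}$. Finally, $t(w-t)\le w^2/4$.

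\textbf{Step 3:} A spanning forest of $D$ therefore leaves at most $w^2/4$ bits of uncertainty. NFL needs one bit for each of the other $r(D)$ edges.

\textbf{Interpretation}\quad A single-concept observation shows what a transformation does to the base distribution. It does not show what that transformation does after the other concept has acted. Commutation limits the missing information to $w^2/4$ bits, however many values the concepts have.

\textbf{Compared with prior works.}\quad \textbf{1) Compositional generalization.} Taking $\Psi$ to be the indicator of the zero vector in \eqref{eq:nfl} gives a tie in exact recovery, the criterion of \cite{fu2024}. Equation~\eqref{eq:nfl} covers every other criterion based on the unseen errors, needs no method assumption, and uses no task with a generative effect. It also identifies the common value as that of guessing. A tie in recovery alone does not do so. In \emph{any} finite family, a method that returns a member consistent with $\bP_S$ has total recovery probability equal to the number of distinct values of $\bP_S$, as one sees by grouping the members according to $\bP_S$. Such methods tie even when all of them always succeed. \textbf{2) No free lunch theorems.} The passage from independent uniform labels to independent uniform errors is Wolpert's~\cite{wolpert}. What we add is the realization of such labels by independent mechanisms of least possible width. For black-box optimization, the exact scope of NFL is described by permutation invariance \cite{schumacher,igel}.

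\section{Generalization Bounds}

We now ask how quickly the error falls beyond the threshold. Fix $S_0\subseteq E$ and $1\le s<|E\setminus S_0|$. The support $S$ consists of $S_0$ and $s$ combinations drawn uniformly without replacement from $E\setminus S_0$. Let $U=E\setminus S$.

\begin{theorem}\label{thm:bound}
For every group $\Gamma$ of width $w$, there is an algorithm such that every IRM task over $\Gamma$ satisfies
\[
\bE\,\err(\bP_U,\bdf_S)\le\epsilon+\frac{c(S_0)-1+w^2/4}{2(s+1)}.
\]
The expectation is over $S$ and the algorithm.
\end{theorem}

\begin{remark}
The term $c(S_0)-1$ pays for connecting the concept values. It equals $|A|+|B|-1$ for $S_0=\emptyset$ and vanishes for $S_0=S_+$. Counting all choices of the maps $g_a,h_b$ would give a numerator of order $(|A|+|B|)\log|\Gamma|$.
\end{remark}

\paragraph{Tightness} Let $|A|=|B|=n$ and define
\[
R=\sup_\Gamma\,\inf_{\cA}\,\sup_{\bP}\,\bE\,\err(\bP_U,\bdf_S).
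\]
Here $\Gamma$ ranges over groups of width at most $w$ on all data spaces, and $\bP$ over noiseless IRM tasks over $\Gamma$.

\begin{theorem}\label{thm:tight}
Along any sequence with $w\to\infty$, $1\le s=o(n^2)$, $S_0\subseteq S_+$ and $c(S_0)=o(w^2)$,
\[
R=\Big(\frac12+o(1)\Big)\min\Big\{1,\frac{w^2}{4s}\Big\}.
\]
\end{theorem}

The condition on $c(S_0)$ always holds for $S_0=S_+$. For a purely random split it reads $n=o(w^2)$. In both cases the error stays asymptotically at chance until $s$ reaches the threshold $w^2/4$ of Theorem~\ref{thm:nfl}.

\paragraph{Proof Sketch} The details are in Appendix~\ref{app:bound}.

\textbf{Step 1:} The test combination is a uniform member of a set of $s+1$ random combinations. At most $c(S_0)-1$ of them are needed to join components. The others share $w^2/4$ bits of uncertainty, and each bit costs at most half a mistake.

\textbf{Step 2:} This holds under every prior, so the minimax theorem gives one algorithm for all tasks.

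\textbf{Step 3:} For the lower bound, we apply Theorem~\ref{thm:adaptive} to a block that receives slightly fewer than $w^2/4$ training combinations.

\textbf{Compared with Prior Works}\quad The bound in \cite[Theorem~5.4]{fu2024} involves the mutual information between $\bdf_S$ and the rule, given $\bP_S$. Since $\bdf_S$ is drawn from $\cA(\bP_S)$, that term is zero when read literally, and we do not rely on it. Our proof uses the conditional entropy of the unseen distributions. Unlike \cite[Theorem~6.7]{fu2024}, Theorem~\ref{thm:bound} does not assume that the rule is identifiable.

\section{Generative Effect}\label{sec:gen}

A task has a generative effect, in the terminology of \cite{fu2024}, when its rule is not IRM. We show that the quadratic bound survives additional concepts but depends on commutation. The proofs are in Appendix~\ref{app:gen}.

\subsection{Independent rule mechanism}

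For $k$ concepts let $E=A_1\times\dots\times A_k$. An IRM task has the form $\bP_e=g^1_{e_1}\cdots g^k_{e_k}\mu$, where maps with different superscripts commute. Let $S_+$ be the set of combinations with at most one nonzero coordinate.

\begin{theorem}\label{thm:k}
Let $\Gamma$ have width $w$. Put $L=w^2/4$ if $[\Gamma:Z(\Gamma)]$ is a prime power, and $L=w^2/2$ otherwise. For every $k$, at most $2^L$ IRM tasks over $\Gamma$ share a given $\bP_{S_+}$. Given $S_+$ and $s$ random further combinations, one algorithm achieves $\bE\,\err(\bP_U,\bdf_S)\le\epsilon+L/(2(s+1))$ on all IRM tasks over $\Gamma$.
\end{theorem}

The number of combinations needed beyond $S_+$ thus depends neither on $k$ nor on the sizes of the $A_i$.

\subsection{Generative effect}

We return to two concepts. An \emph{ordered task} over $\Gamma$ has the form $\bP_{a,b}=g_ah_b\mu$ with no commutation requirement.

\begin{proposition}\label{prop:ordered}
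If a prior on noiseless ordered tasks over a group of width $w$ satisfies NFL on $D$, then $r(D)\le(|A|-1)w$. For $w=2d$ with $d<|B|$, the value $r(D)=(|A|-1)w/2$ is attained.
\end{proposition}

Without commutation, each value of the first concept can hide $\Theta(w)$ bits of its own. With commutation, all values together hide at most $w^2/4$.

\section{Conclusion}

NFL for compositional generalization holds for every algorithm and every measure of unseen error, even among tasks whose concepts act independently. In that class it extends exactly to cycle rank $w^2/4$ (Theorem~\ref{thm:nfl}). The same quantity gives the optimal probability of recovery (Theorem~\ref{thm:recover}) and the minimax error on random splits (Theorem~\ref{thm:tight}).

\section{Limitation}

1) Our thresholds are worst cases over groups of a given width, and they are exact for even widths. A particular group may be much easier. 2) The positive results assume a known finite group and exact access to the support distributions. We do not bound the number of samples per combination or the running time. 3) A factor of two remains open in Proposition~\ref{prop:ordered}, and in Theorem~\ref{thm:k} when $k\ge3$ and the index is not a prime power.

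\appendix

\section{Other related work}\label{app:related}

\paragraph{Counting subgroups.} The exponent $1/4$ is familiar from subgroup counting \cite{bps}. Fusari and Spiga~\cite{fusari} prove that a group of order $2^w$, for real $w$, has fewer than $7.372\cdot2^{w^2/4}$ subgroups. Combined with our commutation argument, this would give the count in Theorem~\ref{thm:recover} up to the factor $7.372$. Our direct proof avoids that factor, which makes the threshold exact. Growing a subgroup by random elements is a standard device; see \cite[Appendix~D]{lomont}. The group in our hard families is the classical Heisenberg group over $\bF_2$, times an abelian group.

\paragraph{Connected supports and coding.} Connectivity of the training combinations is a known condition for extrapolation in modular and additive models \cite{schug,mahajan}. The count of rows in the proof of Theorem~\ref{thm:adaptive} is of the kind used for generalized Hamming weights of product codes \cite{wei}.

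\paragraph{Prediction and entropy.} The leave-one-out argument follows \cite{hlw}. Charging prediction errors to entropy follows \cite{hellman,hks}.

\section{No Free Lunch Theory}\label{app:nfl}

\subsection{Proof of Theorem~\ref{thm:nfl}(i)}

\textbf{1) The group.} For $u,\tau\in\bF_2^d$ and $\sigma\in\bF_2$, define a bijection of $\bF_2^d\times\bF_2$ by
\[
\gamma_{u,\tau,\sigma}(x,y)=(x+u,\;y+\tau^\top x+\sigma).
\]
Then $\gamma_{u,\tau,\sigma}\gamma_{u',\tau',\sigma'}=\gamma_{u+u',\,\tau+\tau',\,\sigma+\sigma'+\tau^\top u'}$. These maps form a group $\mathcal H_d$ of order $2^{2d+1}$, and two of them commute exactly when
\begin{equation}\label{eq:commute}
\tau^\top u'=\tau'^\top u.
\end{equation}
The center is therefore $\{\gamma_{0,0,0},\gamma_{0,0,1}\}$. Regard $A$ and $B$ as cyclic groups and put $\cX=A\times B\times\bF_2^d$. Let $\Gamma_d=A\times B\times\mathcal H_d$ act on $\cX\times\bF_2$, the first two factors by translation. These two factors are central, so $\Gamma_d$ has width $2d$.

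\textbf{2) The tasks.} Fix vectors $u_a,v_b\in\bF_2^d$. For parameters $\alpha\in\bF_2^A$, $\beta\in\bF_2^B$ and $M\in\bF_2^{d\times d}$, let
\[
g_a=(a,0,\gamma_{u_a,\,M^\top u_a,\,\alpha_a}),\qquad h_b=(0,b,\gamma_{v_b,\,Mv_b,\,\beta_b}).
\]
Both sides of \eqref{eq:commute} equal $u_a^\top Mv_b$, so $g_a$ and $h_b$ commute. Let $\mu$ be the point mass at zero. Then $\bP_{a,b}$ is the point mass with input and label
\begin{equation}\label{eq:label}
x_{a,b}=(a,b,u_a+v_b),\qquad y_{a,b}=\alpha_a+\beta_b+u_a^\top Mv_b.
\end{equation}
This is a noiseless IRM task with disjoint supports. Its inputs do not depend on the parameters, and its labels are linear in them. Uniform parameters thus induce the uniform prior on the resulting tasks.

\textbf{3) The errors.} For $a\in[d]$ let $u_a$ be the $a$-th standard basis vector, and let $u_a=0$ for all other $a$. Define $v_b$ in the same way, and let $\cT_d$ be the resulting family. The set $D=S_+\cup[d]^2$ has the stated size and cycle rank.

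The map $(\alpha,\beta,M)\mapsto(y_e)_{e\in D}$ is onto $\bF_2^D$. Indeed, put $\beta_0=0$, choose $\alpha$ to fit the labels $y_{a,0}$, choose the other $\beta_b$ to fit the labels $y_{0,b}$, and choose $M_{ab}$ to fit $y_{a,b}$ for $a,b\in[d]$. The labels on $D$ are therefore independent and uniform. If $D=S\sqcup U$, the predictor $\bdf_S$ is independent of $(y_e)_{e\in U}$. Given $\bdf_S=f$, the error at $e$ is $f_e(x_e)+y_e$ modulo $2$. These errors are independent and uniform. \qed

\subsection{Proof of Theorem~\ref{thm:recover}}

\textbf{1) The procedure.} Write $Z=Z(\Gamma)$. A \emph{link} is a triple $(a,b,b')$ with $(a,b),(a,b')\in S$. Its candidate set
\[
C=\{\gamma\in\Gamma:\gamma\bP_{a,b}=\bP_{a,b'}\}
\]
is determined by $\bP_S$. Start with the subgroup $J=Z$ and go through the links in a fixed order.
\begin{itemize}
\item If $C$ meets $J$, assign to the link the first element of $C\cap J$ in a fixed ordering of $\Gamma$.
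\item Otherwise \emph{draw} $\gamma$ uniformly from $C$, assign it to the link, and replace $J$ by $\langle J,\gamma\rangle$.
\end{itemize}
For $(a,b)\in\cl(S)$, fix a path $a,b_0,a_1,b_1,\dots,a_\ell,b_\ell=b$ in $S$. Output $\gamma_\ell\cdots\gamma_1\bP_{a,b_0}$, where $\gamma_i$ is the element assigned to $(a_i,b_{i-1},b_i)$.

\textbf{2) When it is correct.} Fix a representation $\bP_{a,b}=g_ah_b\mu$ of the true task, and let $H$ be generated by $Z$ and all the $h_b$. Every element of $H$ commutes with every $g_a$. Call a draw \emph{good} if it lies in $H$.

If all draws are good, then $J\subseteq H$ throughout, so every assigned element lies in $H$. For the element $\gamma$ assigned to $(a',b,b')$, cancelling $g_{a'}$ in $\gamma g_{a'}h_b\mu=g_{a'}h_{b'}\mu$ gives $\gamma h_b\mu=h_{b'}\mu$. Hence $\gamma\bP_{a,b}=\bP_{a,b'}$ for \emph{every} $a$. All outputs are then correct.

\textbf{3) The probability.} The candidate set of $(a,b,b')$ contains $h=h_{b'}h_b^{-1}\in H$. So $C=hK$, where $K$ is the stabilizer of $\bP_{a,b}$ in $\Gamma$. Put $t=\log[H:Z]\in[0,w]$. Given the past, a draw is good with probability
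\begin{equation}\label{eq:good}
\frac{|C\cap H|}{|C|}=\frac{|K\cap H|}{|K|}=\frac{|H|}{|HK|}\ge\frac{|H|}{|\Gamma|}=2^{-(w-t)}.
\end{equation}
Each draw strictly enlarges $J$, and so at least doubles $|J|$. Suppose that the first $i-1$ draws were good and an $i$-th draw is made. Just before it, $[J:Z]\ge2^{i-1}$. Also $J$ is a proper subgroup of $H$, because $C$ meets $H$ and misses $J$. Thus $2^i\le[H:Z]$, that is, $i\le t$.

Let $\mathcal G_i$ be the event that no bad draw occurs among the first $i$ draws, counting draws that are never made as good. Then $\Pr(\mathcal G_i\mid\mathcal G_{i-1})\ge2^{-(w-t)}$, and on $\mathcal G_{\lfloor t\rfloor}$ all draws are good. The success probability is at least
\[
2^{-\lfloor t\rfloor(w-t)}\ge2^{-t(w-t)}\ge2^{-w^2/4}.
\]
The law of the output depends only on $\bP_S$, and it gives at least this mass to every compatible value of $\bP_{\cl(S)}$. There are therefore at most $2^{w^2/4}$ such values.

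\textbf{4) Optimality.} For a spanning tree $S$ we have $\cl(S)=E$. The label tables of $\cT_d$ form a vector space of dimension at least $|A|+|B|-1+d^2$, and $\bP_S$ reveals $|A|+|B|-1$ coordinates. At least $2^{d^2}$ equally likely tasks remain. \qed

\subsection{Proof of Theorem~\ref{thm:nfl}(ii) and Corollary~\ref{cor:full}}

Under a prior, each $\bP_e$ is a random variable with finitely many values. Entropies below refer to these variables.

\begin{lemma}\label{lem:entropy}
For every prior on IRM tasks over a group of width $w$, and all $F\subseteq D\subseteq\cl(F)$,
\[
\sum_{e\in D\setminus F}\Ent(\bP_e\mid\bP_{D\setminus\{e\}})\le \frac{w^2}4.
\]
\end{lemma}
\begin{proof}
By the chain rule, and because conditioning reduces entropy, the sum is at most $\Ent(\bP_{D\setminus F}\mid\bP_F)$. Now apply the count in Theorem~\ref{thm:recover} with $S=F$.
\end{proof}

\begin{lemma}[Hellman and Raviv \cite{hellman}]\label{lem:hr}
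If a finite distribution has largest mass $p$ and entropy $\Ent$, then $1-p\le\Ent/2$.
\end{lemma}
\begin{proof}
If $p\ge1/2$, then $\Ent$ is at least the binary entropy of $p$, which is at least $2(1-p)$ by concavity. If $p\le1/2$, then $\Ent\ge-\log p\ge2(1-p)$. The last inequality holds because $-\log p-2(1-p)$ decreases on $(0,1/2]$ and vanishes at $1/2$.
\end{proof}

Let $F$ be a spanning forest of $D$. Then $D\subseteq\cl(F)$ and $|D\setminus F|=r(D)$. By Lemma~\ref{lem:entropy}, some $e\in D\setminus F$ has $\Ent(\bP_e\mid\bP_{D\setminus\{e\}})\le w^2/(4r(D))$. Let the algorithm take the most probable value of $\bP_e$ given $\bP_{D\setminus\{e\}}$ and use a classifier with zero error on that distribution. By Lemma~\ref{lem:hr}, its expected error is at most $w^2/(8r(D))$. NFL on $D$ requires this error to be $1/2$, so $r(D)\le w^2/4$. This proves Theorem~\ref{thm:nfl}(ii).

For the corollary, $d=n-1$ gives $D=E$ in part (i), and \eqref{eq:nfl} restates Definition~\ref{def:nfl}. Since $r(E)=(n-1)^2$, part (ii) shows that $w\ge2(n-1)$ is necessary. \qed

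\subsection{Proof of Theorem~\ref{thm:adaptive}}

\textbf{1) Well-spread vectors.} Put $q=d+m/j$. We claim that there is a list of $m$ vectors in $\bF_2^d$ with at most $q$ entries in any subspace of dimension at most $d-j$. Draw the entries independently and uniformly, and let $t=\lfloor q\rfloor+1$. There are at most $2^{jd}$ subspaces of codimension $j$ and at most $2^m$ sets of $t$ indices. The probability that one of these subspaces contains $t$ entries is at most $2^{jd+m-jt}<1$. This proves the claim.

Use such a list both for $(u_a)_{a\in A'}$ and for $(v_b)_{b\in B'}$, and set all other $u_a,v_b$ to zero. In \eqref{eq:label}, take $\alpha=0$, $\beta=0$ and $M$ uniform.

\textbf{2) The posterior.} The label $y_{a,b}$ is the entrywise inner product of $M$ with $u_av_b^\top$. This matrix is zero outside $Q$. Let $W$ be the span of these matrices over the seen combinations, so that $\dim W\le(d-j)^2$. Fix the randomness of the algorithm. A matrix $M$ produces a given sequence of queries and answers exactly when it satisfies the linear equations recorded there. Conditionally on that sequence, $M$ is therefore uniform on a coset of $W^\perp$. If $u_av_b^\top\notin W$, then $(a,b)$ is unseen, and both its label and the error at it are conditionally uniform.

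\textbf{3) The count.} For $a\in A'$ let $W_a=\{v:u_av^\top\in W\}$, and call $a$ \emph{heavy} if $\dim W_a>d-j$. Suppose $\ell$ heavy rows have linearly independent vectors $u_a$. The corresponding subspaces $\{u_av^\top:v\in W_a\}$ of $W$ form a direct sum. Hence $\ell(d-j+1)\le(d-j)^2$, and so $\ell\le d-j$. The vectors of the heavy rows thus lie in a subspace of dimension at most $d-j$, and there are at most $q$ heavy rows.

In each other row, $v_b\in W_a$ for at most $q$ columns $b\in B'$. Altogether, at most $2mq=(2d/m+2/j)m^2$ combinations in $Q$ satisfy $u_av_b^\top\in W$. \qed

\section{Generalization Bound}\label{app:bound}

\subsection{Proof of Theorem~\ref{thm:bound}}

All distributions of an IRM task lie in one finite orbit $\Omega=\Gamma\mu$. Any observed distribution reveals $\Omega$, so we may design the algorithm separately for each orbit.

Consider the following finite game. The adversary picks an IRM task in $\Omega^E$. The learner picks a map from triples $(S,\bP_S,e)$ to $\Omega\cup\{\bot\}$. The cost is $0$ if its answer is $\bP_e$, $1/2$ if its answer is $\bot$, and $1$ otherwise. The cost is averaged over the random support $S$ and a uniform $e\in U$.

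A mixed strategy gives an algorithm. For an answer in $\Omega$, use a Bayes classifier of that distribution. For $\bot$, predict a uniformly random constant. The expected error is at most $\epsilon$ plus the expected cost. By von Neumann's minimax theorem for finite games, it suffices to bound the optimal cost under each prior.

Fix a prior. Let the learner answer with the most probable value of $\bP_e$ if its posterior mass $p$ is at least $1/2$, and with $\bot$ otherwise. The conditional cost is $\min\{1-p,1/2\}$. By Lemma~\ref{lem:hr}, the expected cost for fixed $(S,e)$ is at most
\begin{equation}\label{eq:cost}
\tfrac12\min\{1,\Ent(\bP_e\mid\bP_S)\}.
\end{equation}

Condition on the set $V=(S\setminus S_0)\cup\{e\}$ and put $D=S_0\cup V$. Then $e$ is uniform on the $s+1$ elements of $V$, and $S=D\setminus\{e\}$. Choose $V'\subseteq V$ with $|V'|\le c(S_0)-1$ such that $F=S_0\cup V'$ has the same components as $D$. By \eqref{eq:cost}, each $e\in V'$ costs at most $1/2$. By \eqref{eq:cost} and Lemma~\ref{lem:entropy}, the elements of $V\setminus V'=D\setminus F$ cost at most $w^2/8$ in total. Dividing by $s+1$ proves the theorem. \qed

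\subsection{Proof of Theorem~\ref{thm:tight}}

Random guessing gives $R\le1/2$. Theorem~\ref{thm:bound} and $c(S_0)=o(w^2)$ give $R\le(1+o(1))w^2/(8s)$. This is the upper bound.

For the lower bound, note that $n\to\infty$. Fix $\eta\in(0,1/4)$ and put
\[
d=\min\{\lfloor w/2\rfloor,\lceil\sqrt{s+n}\,\rceil\},\quad
\theta=\min\{1,d^2/s\},\quad
m=\lfloor(1-2\eta)n\sqrt\theta\rfloor,\quad
j=\lfloor\eta d\rfloor.
\]
Then $\theta=\min\{1,\lfloor w/2\rfloor^2/s\}$, and $d,j\to\infty$. Since $d/(n\sqrt\theta)=\max\{d,\sqrt s\}/n\to0$, we also have $d/m\to0$ and $m\to\infty$.

Use the prior of Theorem~\ref{thm:adaptive} for the block $Q=[m]^2$. This block lies in $E$ because $m\le n-1$, and it is disjoint from $S_0$. The number $|S\cap Q|$ is hypergeometric with mean
\[
\frac{sm^2}{n^2-|S_0|}\le(1+o(1))(1-2\eta)^2d^2,
\]
and its variance is at most its mean. Since $(d-j)^2\ge(1-\eta)^2d^2$, Chebyshev's inequality gives $|S\cap Q|\le(d-j)^2$ with probability $1-o(1)$.

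On that event, at least $(1-o(1))m^2$ unseen combinations have conditional expected error $1/2$. As $|U|\le n^2$, every algorithm has average error at least
\[
(1-o(1))\frac{m^2}{2n^2}=(1-o(1))(1-2\eta)^2\,\frac\theta2
\]
under this prior. The group $\Gamma_d$ has width at most $w$, so this is a lower bound on $R$. Letting $\eta\to0$ completes the proof. \qed

\section{Generative Effect}\label{app:gen}

\subsection{Proof of Theorem~\ref{thm:k}}

Replace $g^i_a$ by $g^i_a(g^i_0)^{-1}$ and $\mu$ by $\bP_{(0,\dots,0)}$. The task is unchanged, and $\bP_{S_+}$ now consists of $\mu$ and the distributions $g^i_a\mu$. Let $K$ be the stabilizer of $\mu$, and let $H_i$ be generated by $Z=Z(\Gamma)$ and the maps of concepts $1,\dots,i$.

Run the procedure of Theorem~\ref{thm:recover} on the candidate sets $g^i_aK$, in increasing order of $i$ and with a single growing subgroup $J$. Let $\hat g^i_a$ be the assigned elements, and predict $\hat g^1_{e_1}\cdots\hat g^k_{e_k}\mu$ at $e$. Call a draw for concept $i$ good if it lies in $H_i$.

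If all draws are good, then $\hat g^i_a\in H_i$. This element commutes with the true maps of all later concepts, and $\hat g^i_a\mu=g^i_a\mu$. Hence
\[
\hat g^i_{e_i}\,g^{i+1}_{e_{i+1}}\cdots g^k_{e_k}\mu=g^i_{e_i}\,g^{i+1}_{e_{i+1}}\cdots g^k_{e_k}\mu.
\]
By downward induction on $i$, every prediction is correct.

Suppose the $t$-th draw is made for concept $i$ after $t-1$ good draws. As before, $J$ is a proper subgroup of $H_i$, so $[H_i:Z]\ge2^t$ and $t\le w$. By \eqref{eq:good} with $H_i$ in place of $H$, the draw is good with probability at least $2^{-(w-t)}$. Since $\sum_{t=1}^{\lfloor w\rfloor}(w-t)\le w^2/2$, the procedure succeeds with probability at least $2^{-w^2/2}$.

Now let $[\Gamma:Z]$ be a power of a prime $p$, and put $\rho=\log[\Gamma:ZK]$. The ratio $|JK|/|ZK|=[J:J\cap ZK]$ divides $[\Gamma:Z]$, so it is a power of $p$. A draw is made only when $g^i_aK$ is disjoint from $JK$, and afterwards $g^i_aK\subseteq JK$. The ratio therefore at least doubles at each draw, and there are at most $\rho$ draws. Each is good with probability
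\[
\frac{|K\cap H_i|}{|K|}\ge\frac{|K\cap Z|}{|K|}=\frac1{[ZK:Z]}=2^{-(w-\rho)}.
\]
The success probability is at least $2^{-\rho(w-\rho)}\ge2^{-w^2/4}$.

In both cases, at most $2^L$ tasks share a value of $\bP_{S_+}$. Lemma~\ref{lem:entropy} thus holds for $F=S_+$ and every $D\supseteq S_+$, with $L$ on the right. The proof of Theorem~\ref{thm:bound} with $V'=\emptyset$ gives the error bound. \qed

\subsection{Proof of Proposition~\ref{prop:ordered}}

Replacing $g_a$ by $g_ag_0^{-1}$ and $h_b$ by $g_0h_b$, we may assume that $g_0$ is the identity. There are $2^{(|A|-1)w}$ choices for the cosets $g_aZ$ with $a\ne0$. Fix one choice, with representatives $\tilde g_a$, and let $\tilde g_0$ be the identity. Then
\[
\tilde\bP_{a,b}:=\tilde g_a^{-1}\bP_{a,b}=z_ah_b\mu\qquad\text{for some }z_a\in Z.
\]
If $(a,b),(a',b)\in S$, some $z\in Z$ satisfies $z\tilde\bP_{a,b}=\tilde\bP_{a',b}$. Any such $z$ satisfies $zz_a\mu=z_{a'}\mu$, so it carries row $a$ to row $a'$ in every column. Following paths in $S$ now determines $\bP_{\cl(S)}$. At most $2^{(|A|-1)w}$ values of $\bP_{\cl(S)}$ are therefore compatible with $\bP_S$. The proof of Theorem~\ref{thm:nfl}(ii) gives $r(D)\le(|A|-1)w$.

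For the construction, let $v_b$ be the $b$-th standard basis vector for $b\in[d]$ and zero otherwise. In $\Gamma_d$ take
\[
g_a=(a,0,\gamma_{0,\tau_a,\alpha_a}),\qquad h_b=(0,b,\gamma_{v_b,0,\beta_b}),
\]
where $\tau_0=0$ and all other $\tau_a$, $\alpha_a$ and $\beta_b$ are independent and uniform. Let $\mu$ be the point mass at zero. The input at $(a,b)$ is $(a,b,v_b)$ and the label is $\alpha_a+\beta_b+\tau_a^\top v_b$.

Put $D=S_+\cup\big((A\setminus\{0\})\times[d]\big)$. The parameters $\alpha,\beta$ fit any labels on $S_+$, and the $\tau_a$ then fit any labels on the rest of $D$. As in Theorem~\ref{thm:nfl}(i), NFL holds on $D$, and $r(D)=(|A|-1)d$. \qed

\end{document}
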